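\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\lm{\lambda}
\def\dist{{\rm dist}}
\def\h{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\begin{document}

\begin{center}
{\bf SUPERLINEAR CONVERGENCE WITHOUT REGULARITY\\ IN CONIC PROGRAMMING AND VARIATIONAL SYSTEMS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} We show that superlinear convergence for conic programs and variational systems with subanalytic data requires no constraint qualification, strict complementarity, second-order condition, or assumed error bound. Solutions may be nonisolated, and Lagrange multipliers need not exist. The method follows a quadratic penalty path with a vanishing proximal term. Each iteration takes a linear combination of earlier iterates and makes one Newton step, and the cone enters only through its projection. After finitely many calls to a slow starting procedure, the iterates converge with R-order greater than one, so accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ evaluations. The key fact is that, for almost every proximal center, the conditioning of the path is governed by absolute exponents, whatever the dimension, the cone, or the degeneracy. The result covers every linear second-order cone or semidefinite program that has a KKT pair or a nonempty bounded solution set. It extends to ${\cal C}^{16}$ data under the metric subregularity constraint qualification and isolated calmness.}

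\section{Introduction}

Our subject is the fast solution of {\em variational systems}
\begin{equation}\label{VS}
0\in f(x)+N_\Gamma(x),\qquad\Gamma:=\big\{x\in\R^n\,\big|\,\Phi(x)\in\Theta\big\},
\end{equation}
where $f\colon\R^n\to\R^n$, $\Phi\colon\R^n\to\R^m$, and $\Theta\subset\R^m$ is nonempty, closed, and convex. For $f=\nabla\varphi$ this is the stationarity condition for minimizing $\varphi$ over $\Gamma$. Products of Lorentz cones and of semidefinite cones give {\em second-order cone programs} (SOCPs) and {\em semidefinite programs} (SDPs).

Hang, Mordukhovich, and Sarabi \cite{hms} studied \eqref{VS} for the Lorentz cone without nondegeneracy. Under the {\em metric subregularity constraint qualification} (MSCQ) they computed the graphical derivative of $N_\Gamma$ and characterized the {\em isolated calmness} of the solution map. They also located an obstacle to Newton-type methods. The error bound for multipliers, which Hoffman's lemma supplies for polyhedra, is an extra requirement here. For a unique multiplier it amounts to the strict Robinson constraint qualification \cite[Theorem~4.5]{hms}. Their calculus has since been extended to large classes of sets \cite{gm,mms1}. We address the algorithmic question behind it: {\em how much regularity does superlinear convergence need?}

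The existing Newton-type theory for these problems assumes some. The SQP method converges superlinearly under second-order sufficiency and the strict Robinson condition \cite{mms2}. Stabilized SQP admits nonunique multipliers in polyhedral settings but retains a second-order condition \cite{fs,hs}. Superlinear interior-point results for SDP, such as \cite{lsz}, use strict complementarity. Methods that admit nonisolated solutions rely on a Lipschitz error bound \cite{cd}, or on a H\"older error bound with a restricted exponent \cite{lw}.

We prove that {\em none of these conditions is needed} when the data are subanalytic, for instance when $f$ and $\Phi$ are analytic and $\Theta$ is semialgebraic. Fix a vector $a\in\R^n$, called the {\em anchor}, and consider for $t>0$ the regularized penalty equation
\begin{equation}\label{H}
H(x,t):=f(x)+\frac1t\nabla\Phi(x)^*\big(\Phi(x)-\Pi_\Theta(\Phi(x))\big)+t(x-a)=0.
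\end{equation}
Suppose that some procedure, however slow, solves \eqref{H} approximately for given $t$, and that its outputs stay bounded and become feasible as $t\downarrow0$. Our main result, Theorem~\ref{main}, says that for almost every $a$ this procedure is needed only finitely often. From then on, one extrapolation and one Newton step per iteration give
$$
\|x_k-\ox\|\le C\exp(-c\rho^k)\quad\mbox{with}\;\;c>0\;\mbox{ and }\;\rho>1.
$$
The limit solves \eqref{VS} if the constraints are convex or if MSCQ holds there. Only the anchor is generic; the problem itself may be arbitrarily degenerate. The same conclusion holds for ${\cal C}^{16}$ data in the setting of \cite[Theorem~6.2]{hms}, that is, under MSCQ and isolated calmness.

Several ingredients are classical. Extrapolation along regular penalty paths goes back to Fiacco and McCormick \cite{fm}, and random anchors come from the probability-one homotopies of Chow, Mallet-Paret, and Yorke \cite{cmy}. The closest earlier work is the power series endgame of Morgan, Sommese, and Wampler \cite{msw}, which computes singular roots of analytic systems by extrapolating in a fractional power of the parameter. Square roots serve the same purpose for linear complementarity problems in \cite{swm}. Basu and Mohammad-Nezhad \cite{bm} study the power that makes the central path of an SDP analytic. For explicitly given polynomial data, a $\log\log(1/\varepsilon)$ bound is available through the algebraic elimination methods of Renegar \cite{ren}, whereas our method only evaluates $H$.

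The difficulty in using these ideas is that $H$ is nonsmooth. Its zeros may approach the kinks of $\Pi_\Theta$ while its Jacobian degenerates. We show that a generic anchor controls both effects with {\em absolute exponents}: near each zero, $H(\cdot,t)$ is smooth on a ball of radius of order $t^2$, and its inverse Jacobian is $O(1/t)$, as if the problem were monotone. Apart from constants, degeneracy then enters only through one integer, the denominator in the Puiseux expansion of the path. To our knowledge, this conditioning theorem and the resulting convergence theorem are new.

Section~2 collects the tools. Section~3 proves the conditioning theorem, and Section~4 analyzes the extrapolated Newton iteration. Section~5 contains the main result. Section~6 verifies its hypotheses for monotone systems, nonconvex programs, and nonmonotone systems, and gives an example. Section~7 discusses the limits of the approach.

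We write $\B_r(x)$ for the closed Euclidean ball, $A^*$ for the transpose, $\Pi_\Theta$ for the projection onto $\Theta$, and $e_1,\ldots,e_n$ for the coordinate vectors. The constant $C$ may change from line to line.

\section{Preliminaries from Variational Analysis and Subanalytic Geometry}

Throughout, $f$ is locally Lipschitz and $\Phi$ is differentiable with a locally Lipschitz Jacobian. The symbol $N_\Gamma$ denotes the limiting normal cone \cite{rw}. Its graph is closed, and $y-w\in N_\Gamma(w)$ whenever $w$ is a nearest point of $\Gamma$ to $y$. Put
$$
d(x):=\dist\big(\Phi(x);\Theta\big),\qquad\pi(x):=\tfrac12d(x)^2,\qquad\lm(x,t):=\frac{\Phi(x)-\Pi_\Theta(\Phi(x))}{t}.
$$
Then $\lm(x,t)\in N_\Theta(\Pi_\Theta(\Phi(x)))$ and $\|\lm(x,t)\|=d(x)/t$. Moreover, $H(x,t)=G(x,t)+t(x-a)$ with
\begin{equation}\label{G}
G(x,t):=f(x)+\nabla\Phi(x)^*\lm(x,t)=f(x)+t^{-1}\nabla\pi(x).
\end{equation}
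By {\em convex constraints} we mean that $d$ is convex. This holds if $\Phi$ is affine. It also holds if $\Theta$ is a cone and $\la\lm,\Phi\ra$ is convex for every $\lm$ in the polar cone.

MSCQ holds at $\ox\in\Gamma$ if $\dist(x;\Gamma)\le\kappa\,d(x)$ for some $\kappa$ and all $x$ near $\ox$. Let
$$
S(p):=\big\{x\,\big|\,p\in f(x)+N_\Gamma(x)\big\}.
$$
We call $S$ {\em isolatedly calm of order} $\theta\in(0,1]$ at $\ox\in S(0)$ if $\|x-\ox\|\le C\|p\|^\theta$ for all $(p,x)$ near $(0,\ox)$ with $x\in S(p)$. The case $\theta=1$ is the property characterized in \cite[Theorem~6.2]{hms}.

A set or mapping is called {\em definable} if it is globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$. This class contains the semialgebraic sets and the restrictions to closed balls of mappings analytic on $\R^n$. It is stable under definitions by first-order formulas, hence under compositions, limits, and derivatives. We call a closed set {\em subanalytic} if its intersection with each closed ball is definable, and a continuous mapping {\em subanalytic} if its restriction to each closed ball is definable. If $\Theta$ is subanalytic, so is $\Pi_\Theta$. We use the following facts from \cite{vdd,vm}.

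\medskip
{\bf(F1)} {\em Cell decomposition.} Given finitely many definable subsets of $\R^N$, there is a finite cylindrical partition of $\R^N$ into definable ${\cal C}^2$ cells such that each given set is a union of cells. Definable bijections preserve dimension. A definable set with empty interior has a closure of measure zero. A definable function on an open set is continuous on an open dense definable subset.

{\bf(F2)} {\em Uniform finiteness.} The members of a definable family of sets have a uniformly bounded number of connected components.

{\bf(F3)} {\em Puiseux expansion.} A definable function on an interval $(0,\tau)$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$. If it is bounded, then for small $t$ it equals $\phi(t^{1/q})$, where $q$ is a positive integer and $\phi$ is analytic around $0$.

\section{Universal Conditioning of Regularized Equations}

The idea of this section is to regard the zeros of $H(\cdot,t)$ as functions of the anchor. These functions are bounded, and a bounded definable family has bounded derivatives at generic points. Estimates of this type are familiar from the construction of Verdier stratifications \cite{loi}. We prove the version we need.

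Let $U\subset\R^n$ be open and definable, let $\sigma\colon U\to(0,1]$ be continuous and definable, and put
\begin{equation}\label{band}
\Omega:=\big\{(a,t)\,\big|\,a\in U,\;0<t<\sigma(a)\big\}.
\end{equation}
Say that a function on $\Omega$ is {\em bounded at} $a\in U$ if it is bounded on the intersection of $\Omega$ with some neighborhood of $(a,0)$.

\begin{Lemma}{\bf(generic boundedness of derivatives).}\label{der}
Let $u\colon\Omega\to\R$ be definable, ${\cal C}^1$, and bounded at each point of $U$. Then $\nabla_au$ is bounded at each point of an open dense definable subset of $U$.
\end{Lemma}
{\bf Proof.} Fix $j$ and put $g:=|\partial u/\partial a_j|$. By (F3) the limit $g_0(a):=\lim_{t\downarrow0}g(a,t)$ exists in $[0,\infty]$. Suppose that the definable set $E:=\{g_0=\infty\}$ has an interior point. Then $E$ contains a nondegenerate compact segment $I$ parallel to $e_j$ such that $u$ is defined and bounded on $I\times(0,\delta)$ for some $\delta>0$. By (F2), the subsets of $I$ on which $\partial u/\partial a_j(\cdot,t)$ is positive or negative have at most $N$ components in total, with $N$ independent of $t$. Hence
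$$
\int_Ig(\cdot,t)\le2N\sup_{I\times(0,\delta)}|u|\quad\mbox{for all}\;\;t\in(0,\delta).
$$
This contradicts Fatou's lemma as $t\downarrow0$. Thus $E$ is nowhere dense.

For $a\in U\setminus{\rm cl}\,E$, let $\sigma_0(a)>0$ be the largest number in $(0,\sigma(a)]$ such that $g(a,t)\le g_0(a)+1$ for all $t<\sigma_0(a)$. The functions $g_0$ and $\sigma_0$ are definable, so both are continuous on an open dense definable set. At each point of that set $g$ is bounded. Intersecting these sets over $j$ finishes the proof.\h

In the next theorem $G$ need not have the form \eqref{G}.

\begin{Theorem}{\bf(conditioning with absolute exponents).}\label{cond}
Let $X\subset\R^n$ be a closed ball, and let $G\colon X\times(0,1]\to\R^n$ be definable, with $G(\cdot,t)$ Lipschitz with constant $L/t$. There is a closed null set $Z\subset\R^n$ with the following property. For every $a\notin Z$ there are constants $r,\tau_0,C>0$, a positive integer $q_*$, and a finite, possibly empty, family $\Xi$ of arcs $\xi\colon(0,\tau_0]\to X$ such that $H(x,t):=G(x,t)+t(x-a)$ satisfies the following for all $t\in(0,\tau_0]$.

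{\bf(i)} For each $\xi\in\Xi$ we have $H(\xi(t),t)=0$ and $\xi(t)=\phi(t^{1/q_*})$, where $\phi$ is analytic around $[0,\tau_0^{1/q_*}]$.

{\bf(ii)} If $x\in X$ and $\|H(x,t)\|\le rt$, then
\begin{equation}\label{eb}
\|x-\xi(t)\|\le Ct^{-1}\|H(x,t)\|\quad\mbox{for some}\;\;\xi\in\Xi.
\end{equation}

{\bf(iii)} For each $\xi\in\Xi$ the ball $\B_{t^2/C}(\xi(t))$ lies in $X$. There is a matrix $A=A(\xi,t)$ with $\|A\|\le C/t$ such that for all $y,y'$ in this ball
\begin{equation}\label{lin}
\big\|A\big(H(y',t)-H(y,t)\big)-(y'-y)\big\|\le Ct^{-4}\max\big\{\|y-\xi(t)\|,\|y'-\xi(t)\|\big\}\,\|y'-y\|.
\end{equation}
\end{Theorem}
{\bf Proof.} Put $\Psi(x,t):=x+G(x,t)/t$, so that $H=t(\Psi-a)$. The mapping $\Psi(\cdot,t)$ is Lipschitz with constant $(1+L)t^{-2}$.

{\bf Step~1:} {\em The zeros form finitely many sheets.} The set
$$
W:=\big\{(b,t,x)\in\R^n\times(0,1]\times X\,\big|\,\Psi(x,t)=b\big\}
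$$
is in definable bijection with $X\times(0,1]$, so it has dimension $n+1$. Its subset $W_0$ on which $x\in{\rm bd}\,X$ has dimension $n$. Apply (F1) to $W$, $W_0$, $\{t=0\}$, and $\{t=1\}$, with the variables ordered as $(b,t,x)$.

Let $U$ be an open cell of the induced partition of $\R^n$. The cell of $\R^{n+1}$ immediately above $U\times\{0\}$ is a set $\Omega$ of the form \eqref{band}. A cell of $W$ lying over $\Omega$ has dimension at least $n+1$, hence exactly $n+1$. It is therefore the graph of a definable ${\cal C}^2$ mapping, and it is disjoint from $W_0$. We obtain finitely many mappings $\eta_i\colon\Omega\to{\rm int}\,X$ with disjoint graphs such that
\begin{equation}\label{sheets}
\big\{x\in X\,\big|\,\Psi(x,t)=b\big\}=\big\{\eta_i(b,t)\big\}_i\quad\mbox{for all}\;\;(b,t)\in\Omega.
\end{equation}

{\bf Step~2:} {\em The sheets have bounded derivatives.} Apply Lemma~\ref{der} to the coordinates of the $\eta_i$. Then apply it, over the resulting open set, to their first derivatives in $b$. This gives an open dense definable set $U'\subset U$ at whose points all $\nabla_b\eta_i$ and $\nabla_b^2\eta_i$ are bounded. Let $Z$ be the complement of the union of the sets $U'$ over all open cells $U$. It is closed and null by (F1). For $a\notin Z$ choose $r,\tau_0,C$ such that $\B_r(a)\times(0,\tau_0]\subset\Omega$ and
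\begin{equation}\label{bd}
\|\nabla_b\eta_i\|+\|\nabla^2_b\eta_i\|\le C\quad\mbox{on}\;\;\B_r(a)\times(0,\tau_0].
\end{equation}

{\bf Step~3:} {\em Proof of the assertions.} Let $\Xi$ consist of the arcs $\eta_i(a,\cdot)$. Assertion (i) follows from (F3) after taking a common denominator and decreasing $\tau_0$. If $\|H(x,t)\|\le rt$, then $b:=\Psi(x,t)$ satisfies $\|b-a\|=\|H(x,t)\|/t\le r$. Thus $x=\eta_i(b,t)$ for some $i$, and \eqref{bd} gives (ii).

For (iii), let $\xi=\eta_i(a,\cdot)$ and $\|y-\xi(t)\|\le rt^2/(1+L)$. Every point of the segment $[\xi(t),y]$ that lies in $X$ is mapped by $\Psi(\cdot,t)$ into $\B_r(a)$. By \eqref{sheets} it belongs to one of the sets $\eta_j(\B_r(a),t)\subset{\rm int}\,X$. So the segment never meets ${\rm bd}\,X$ and is contained in $X$. These sets are compact and pairwise disjoint, and hence the whole segment lies in the $i$th one. Consequently $y=\eta_i(\Psi(y,t),t)$.

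For two such points put $b:=\Psi(y,t)$ and $b':=\Psi(y',t)$. By \eqref{bd},
$$
\big\|y'-y-\nabla_b\eta_i(a,t)(b'-b)\big\|\le C\max\big\{\|b-a\|,\|b'-a\|\big\}\,\|b'-b\|.
$$
Take $A:=t^{-1}\nabla_b\eta_i(a,t)$ and use the Lipschitz constant of $\Psi(\cdot,t)$ in both factors on the right. This gives \eqref{lin}.\h

\section{Extrapolated Newton Iteration}

Given a positive integer $q$ and a number $\tau\in(0,1)$, define
\begin{equation}\label{par}
M:=6q,\qquad\rho:=1+\frac1{64q},\qquad t_k:=\tau\exp(-\tau^6\rho^k),\qquad s_k:=t_k^{1/q}\qquad(k\ge0).
\end{equation}
Thus $t_{k+1}=\tau^{1-\rho}t_k^\rho$. The first $M$ parameters are so close to $\tau$ that one starting point serves for all of them.

The {\em run with data $(q,\tau,z)$} sets $x_0=\cdots=x_{M-1}:=z$ and computes for $k\ge M$
\begin{equation}\label{pred}
y_k:=\sum_{j=k-M}^{k-1}w_{kj}x_j,\qquad w_{kj}:=\prod_{\substack{k-M\le i<k\\ i\ne j}}\frac{s_k-s_i}{s_j-s_i},
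\end{equation}
\begin{equation}\label{newt}
x_k:=y_k-B_k^{-1}H(y_k,t_k),\qquad B_ke_i:=\frac{H(y_k+t_k^5e_i,t_k)-H(y_k,t_k)}{t_k^5}\quad(1\le i\le n).
\end{equation}
Here \eqref{pred} is polynomial extrapolation in the variable $t^{1/q}$, and \eqref{newt} is a Newton step with a difference Jacobian. The next theorem allows errors in the values of $H$, which is how we later treat data of finite smoothness.

\begin{Theorem}{\bf(tracking a degenerate path with one Newton step per iteration).}\label{track}
In the setting of Theorem~{\rm\ref{cond}}, let $a\notin Z$, $\xi\in\Xi$, $c>0$, and let $q$ be a multiple of $q_*$. Let $\widetilde H$ satisfy, for all small $t$,
\begin{equation}\label{noise}
\|\widetilde H(x,t)-H(x,t)\|\le ct^7\quad\mbox{whenever}\;\;\|x-\xi(t)\|\le2t^5.
\end{equation}
Then there are $\tau_1,C>0$ such that, if $\tau\le\tau_1$ and $\|z-\xi(\tau)\|\le c\tau^6$, the run with data $(q,\tau,z)$ applied to $\widetilde H$ is well defined and
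\begin{equation}\label{close}
\|x_k-\xi(t_k)\|\le Ct_k^6\quad\mbox{for all}\;\;k\ge0.
\end{equation}
\end{Theorem}
{\bf Proof.} All constants below are independent of $\tau$, $z$, and $k$. Since $q$ is a multiple of $q_*$, we can write $\xi(t)=\phi(t^{1/q})$ with $\phi$ analytic around $[0,\tau_0^{1/q}]$.

{\bf Step~1:} {\em Estimates for the nodes and weights.} We have $\rho^M\le e^{3/32}<11/10$. Hence $\log(1/t_k)\le\frac{11}{10}\log(1/t_{k-M})$, that is,
\begin{equation}\label{win}
t_{k-M}\le t_k^{10/11}.
\end{equation}
Write $s_i=\tau^{1/q}e^{-u_i}$ with $u_i:=\tau^6\rho^i/q$. For distinct $i,j<k$,
$$
\frac{|s_k-s_i|}{|s_j-s_i|}=\frac{1-e^{-(u_k-u_i)}}{|1-e^{-(u_j-u_i)}|}\le\frac{u_k-u_i}{|u_j-u_i|}=\frac{\rho^k-\rho^i}{|\rho^j-\rho^i|}.
$$
For $j>i$ the inequality follows from the concavity of $1-e^{-u}$. For $j<i$ it follows from $1-e^{-u}\le u\le e^u-1$. The last quotient depends only on $q$, $k-i$, and $k-j$. Therefore $\sum_j|w_{kj}|\le C$.

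{\bf Step~2:} {\em The Newton step gains one power of $t$.} Let $t=t_k$ be small, suppose that $\|y_k-\xi(t)\|\le t^5$, and take $A$ from Theorem~\ref{cond}(iii). All points used in \eqref{newt} are within $2t^5$ of $\xi(t)$. Applying \eqref{lin} to $y_k$ and $y_k+t^5e_i$, and using \eqref{noise} with $\|A\|\le C/t$, we get
$$
\|AB_k-I\|\le Ct^{-4}t^5+Ct^{-1}t^7t^{-5}\le Ct.
$$
In particular, $A$ and $B_k$ are invertible. Applying \eqref{lin} to $\xi(t)$ and $y_k$ gives
$$
\big\|A\widetilde H(y_k,t)-(y_k-\xi(t))\big\|\le Ct^{-4}t^{10}+Ct^{-1}t^7\le Ct^6.
$$
Since $B_k^{-1}=(AB_k)^{-1}A$, the two estimates yield $\|x_k-\xi(t)\|\le Ct^6$.

{\bf Step~3:} {\em Induction.} For $j<M$ we have $|s_j-\tau^{1/q}|\le2\tau^6$ and $t_j\ge e^{-2}\tau$. The Lipschitz continuity of $\phi$ gives \eqref{close} for these indices. For small $\tau_1$, estimate \eqref{close} implies
\begin{equation}\label{ind}
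\|x_j-\xi(t_j)\|\le t_j^{23/4}.
\end{equation}
Let $k\ge M$ and assume \eqref{ind} for all $j<k$. The Lagrange remainder formula, applied to each coordinate of $\phi$, gives
$$
\Big\|\xi(t_k)-\sum_jw_{kj}\xi(t_j)\Big\|\le C\prod_{j=k-M}^{k-1}|s_k-s_j|\le Cs_{k-M}^M=Ct_{k-M}^6.
$$
Together with Step~1 this shows that
$$
\|y_k-\xi(t_k)\|\le Ct_{k-M}^{23/4}\le Ct_k^{115/22}\le t_k^5
$$
for small $\tau_1$, because $115/22>5$ and $t_k\le\tau_1$. Step~2 now gives \eqref{close} at the index $k$, with a constant that does not depend on the induction. Hence \eqref{ind} holds at $k$ as well.\h

\begin{Remark}{\bf(exact Jacobians).} {\rm The sheets $\eta_i(\cdot,t)$ are ${\cal C}^2$ and have the Lipschitz left inverse $\Psi(\cdot,t)$, so their derivatives are nonsingular. Thus $H(\cdot,t)$ is ${\cal C}^2$ around the points $y_k$ above, and \eqref{lin} gives $\|A\nabla_xH(y_k,t_k)-I\|\le Ct_k$. When $\widetilde H=H$, Theorem~\ref{track} therefore also holds with $B_k=\nabla_xH(y_k,t_k)$.}
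\end{Remark}

\section{Superlinear Convergence for Variational Systems}

We return to $H$ and $G$ from \eqref{H} and \eqref{G}. The first lemma identifies the limits of approximate zeros.

\begin{Lemma}{\bf(limits and localization of approximate zeros).}\label{lim}
Let $x_k\to\ox$, $t_k\downarrow0$, and $G(x_k,t_k)=O(t_k)$.

{\bf(i)} If $d$ is convex and $\Gamma\ne\emptyset$, then $\ox$ solves \eqref{VS}.

{\bf(ii)} If $\ox\in\Gamma$ and MSCQ holds at $\ox$, then $\ox$ solves \eqref{VS}. If in addition $S$ is isolatedly calm of order $\theta$ at $\ox$, then $\|x_k-\ox\|=O(t_k^{\theta/2})$.
\end{Lemma}
{\bf Proof.} Put $\lm_k:=\lm(x_k,t_k)$ and $v_k:=\nabla\Phi(x_k)^*\lm_k=\nabla\pi(x_k)/t_k$. Then $v_k=-f(x_k)+O(t_k)$ is bounded, and so $\nabla\pi(\ox)=0$.

In case (i) the function $\pi$ is convex with minimum $0$, so $\ox\in\Gamma$. For $u\in\Gamma$ convexity gives $\la v_k,u-x_k\ra\le0$. In the limit, $-f(\ox)\in N_\Gamma(\ox)$.

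For (ii), let $\beta$ be a Lipschitz constant of $\nabla\Phi$ on $\B_2(\ox)$, and let $k$ be large. For $u\in\Gamma\cap\B_2(\ox)$ we have $\la\lm_k,\Phi(u)-\Phi(x_k)\ra\le-t_k\|\lm_k\|^2$, because $\lm_k$ is normal to $\Theta$ at $\Phi(x_k)-t_k\lm_k$. Hence
\begin{equation}\label{prox}
\la v_k,u-x_k\ra\le-t_k\|\lm_k\|^2+\tfrac\beta2\|\lm_k\|\,\|u-x_k\|^2.
\end{equation}
Let $u_k$ be a nearest point of $\Gamma$ to $x_k$. Then $\|u_k-x_k\|\to0$, and MSCQ gives $\|u_k-x_k\|\le\kappa t_k\|\lm_k\|$. With $u=u_k$ in \eqref{prox} we obtain
$$
t_k\|\lm_k\|^2\le\kappa t_k\|\lm_k\|\,\|v_k\|+o(1)\,t_k\|\lm_k\|^2.
$$
So $\lm_k$ is bounded and $\|u_k-x_k\|=O(t_k)$.

Fix $\gamma>0$ with $\gamma\beta\|\lm_k\|\le1/2$ and $\gamma\|v_k\|\le1/2$ for all large $k$. Let $w_k$ be a nearest point of $\Gamma$ to $x_k+\gamma v_k$; it lies in $\B_2(\ox)$. Expanding $\|w_k-x_k-\gamma v_k\|^2\le\|u_k-x_k-\gamma v_k\|^2$ and using \eqref{prox} gives
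$$
\|w_k-x_k\|^2\le2\gamma\la v_k,w_k-x_k\ra+O(t_k)\le\tfrac12\|w_k-x_k\|^2+O(t_k).
$$
Thus $\|w_k-x_k\|=O(\sqrt{t_k})$. Moreover, $w_k\in S(p_k)$ with
$$
p_k:=f(w_k)+v_k+\gamma^{-1}(x_k-w_k)=O(\sqrt{t_k}).
$$
The graph of $S$ is closed, so $\ox\in S(0)$. Isolated calmness of order $\theta$ gives $\|w_k-\ox\|=O(t_k^{\theta/2})$, and the same bound follows for $x_k$.\h

The integer $q_*$ and the threshold $\tau_1$ are unknown in advance, so we find suitable values by restarting. Fix a sequence $(q_\ell)$ of positive integers that takes every positive integer value infinitely often, such as $1,1,2,1,2,3,\ldots$. Put $\tau_\ell:=2^{-\ell}$. A {\em starting procedure} is any method that, on request, returns in finite time a point $z_\ell$ with
\begin{equation}\label{start}
\|H(z_\ell,\tau_\ell)\|\le\tau_\ell^7,\qquad\ell\ge\ell_0\ge1.
\end{equation}

\begin{Algorithm}{\bf(restarted extrapolated Newton method).}\label{alg} {\rm Set $\ell:=\ell_0$. Obtain $z_\ell$ and perform the run \eqref{par}--\eqref{newt} with data $(q,\tau,z)=(q_\ell,\tau_\ell,z_\ell)$. Abort the run at the first $k\ge M$ for which $B_k$ is singular or one of the inequalities
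\begin{equation}\label{test}
\|H(x_k,t_k)\|\le t_k^4,\qquad\|x_k-x_{k-1}\|+d(x_k)\le t_{k-1}^{1/(2q)},\qquad\|x_k-z_\ell\|\le1/\ell
\end{equation}
fails. In that event increase $\ell$ by one and repeat.}
\end{Algorithm}

An iteration uses $n+2$ evaluations of $H$ and one linear system of order $n$. The iterations and the tests use no constant of the problem.

\begin{Theorem}{\bf(superlinear convergence without regularity).}\label{main}
Let $\Theta$ be subanalytic. For almost every anchor $a\in\R^n$ the following holds. Suppose that the points $z_\ell$ in \eqref{start} are bounded, that their cluster points lie in $\Gamma$, and that one of these conditions is satisfied:

{\bf(A)} $f$ and $\Phi$ are subanalytic.

{\bf(B)} At each cluster point of $(z_\ell)$, MSCQ holds, $S$ is isolatedly calm of some order $\theta$, and $f,\Phi$ are locally ${\cal C}^D$ with $\theta D\ge16$.

\noindent Then we have the following assertions.

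{\bf(i)} Algorithm~{\rm\ref{alg}} aborts only finitely many runs. The iterates of the last run converge to a point $\ox\in\Gamma$. With $\rho>1$ the parameter of that run and $\lm_k:=\lm(x_k,t_k)$, there are $C,c>0$ such that
\begin{equation}\label{rate}
\|x_k-\ox\|+d(x_k)+\|f(x_k)+\nabla\Phi(x_k)^*\lm_k\|\le C\exp(-c\rho^k)\quad\mbox{for all}\;\;k.
\end{equation}
In particular, accuracy $\varepsilon$ is reached with $O(\log\log(1/\varepsilon))$ evaluations of $H$ as $\varepsilon\downarrow0$.

{\bf(ii)} The point $\ox$ solves \eqref{VS} if $d$ is convex or if MSCQ holds at $\ox$.

{\bf(iii)} If the algorithm is begun at a sufficiently large index, then $\ox$ is a cluster point of $(z_\ell)$.
\end{Theorem}
{\bf Proof.} {\bf Step~1:} {\em The exceptional anchors.} If (A) holds, then $G$ satisfies the assumptions of Theorem~\ref{cond} on each ball $\B_j(0)$, $j=1,2,\ldots$. We exclude the corresponding null sets.

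For (B), consider all pairs $(\hat x,D)$ such that $\hat x$ is an isolated point of $S(0)$, $D\ge16$ is an integer, and $f,\Phi$ are ${\cal C}^D$ near $\hat x$. There are at most countably many. Define $\widehat G$ and $\widehat H$ by replacing $f$ and $\Phi$ with their Taylor polynomials of degree $D$ at $\hat x$. Theorem~\ref{cond} applies to $\widehat G$ on $\B_1(\hat x)$, and we exclude these null sets too. The Taylor errors of $f$ and $\Phi$ are $O(\|x-\hat x\|^D)$, and that of $\nabla\Phi$ is $O(\|x-\hat x\|^{D-1})$. Since $I-\Pi_\Theta$ is nonexpansive and vanishes at $\Phi(\hat x)$, it follows that
\begin{equation}\label{tay}
\|H(x,t)-\widehat H(x,t)\|\le Ct^{-1}\|x-\hat x\|^D\quad\mbox{for}\;x\;\mbox{near}\;\hat x\;\mbox{and}\;t\in(0,1].
\end{equation}

{\bf Step~2:} {\em Selection of an arc.} We find an integer $q$, an infinite set ${\cal L}$ of indices with $q_\ell=q$, and an arc $\xi$ with $\hat x:=\lim_{t\downarrow0}\xi(t)\in\Gamma$ such that Theorem~\ref{track} applies to the runs with large $\ell\in{\cal L}$.

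Under (A), take a ball $X=\B_j(0)$ containing all the balls $\B_1(z_\ell)$, and let $q:=q_*$. By \eqref{start}, \eqref{eb}, and the finiteness of $\Xi$, one arc $\xi$ satisfies
\begin{equation}\label{near}
\|z_\ell-\xi(\tau_\ell)\|\le C\tau_\ell^6
\end{equation}
for an infinite set ${\cal L}$ of indices with $q_\ell=q$. Its endpoint $\hat x$ is a cluster point of $(z_\ell)$, so it is feasible. Condition \eqref{noise} is trivial here.

Under (B), note that $G(z_\ell,\tau_\ell)=O(\tau_\ell)$. The cluster points of $(z_\ell)$ are isolated points of $S(0)$ and form a compact set, so there are finitely many. Let $q$ be the product of the integers $q_*$ of their Taylor models. Choose ${\cal L}$ so that $q_\ell=q$ and $z_\ell$ converges to some $\hat x$ along ${\cal L}$. Lemma~\ref{lim}(ii) gives $\|z_\ell-\hat x\|=O(\tau_\ell^{\theta/2})$. By \eqref{tay} and $\theta D\ge16$, we get $\widehat H(z_\ell,\tau_\ell)=O(\tau_\ell^7)$.

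After shrinking ${\cal L}$, estimate \eqref{eb} therefore yields \eqref{near} for one arc $\xi$ of $\widehat H$. Then $\|\xi(t)-\hat x\|=O(t^{\theta/2})$ along $t=\tau_\ell$, $\ell\in{\cal L}$. By the Puiseux expansion the same bound holds for all small $t$. Using \eqref{tay} again shows that $H-\widehat H=O(t^7)$ on $\B_{2t^5}(\xi(t))$. So Theorem~\ref{track} applies, with $\widehat H$ as the definable mapping and $H$ as its perturbation.

{\bf Step~3:} {\em Some run is never aborted.} In either case, for large $\ell\in{\cal L}$ the run is well defined and satisfies \eqref{close}. The Lipschitz constant $O(1/t)$, condition \eqref{noise}, and the expansion of $\xi$ give
$$
\|H(x_k,t_k)\|\le Ct_k^5,\qquad\|x_k-\hat x\|+d(x_k)\le Ct_k^{1/q}\qquad(k\ge0),
$$
with $C$ independent of $\ell$ and $k$. Since $q$ is fixed, $x_0=z_\ell$, and $t_k\le2^{-\ell}$, all the tests \eqref{test} are passed once $\ell\in{\cal L}$ is large. Hence the algorithm stops restarting at such an index or earlier.

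{\bf Step~4:} {\em The last run.} Let $q,\tau,\rho$ now denote the parameters of the last run. The ratios $t_{j+1}/t_j$ are decreasing and less than one. The second test in \eqref{test} shows that $(x_k)$ is a Cauchy sequence, that its limit $\ox$ is feasible, and that
$$
\|x_k-\ox\|\le\sum_{j\ge k}t_j^{1/(2q)}\le Ct_k^{1/(2q)}\qquad(k\ge M).
$$
The first test gives $G(x_k,t_k)=O(t_k)$. These bounds, the second test, and \eqref{par} prove \eqref{rate}. The work done before the last run is finite and independent of $\varepsilon$, which completes (i). Assertion (ii) follows from Lemma~\ref{lim}.

For (iii), note that $\|\ox-z_\ell\|\le1/\ell$, where $\ell$ is the index of the last run. Under (A) its iterates lie in $X$, so \eqref{eb} shows that $\ox$ is one of the finitely many endpoints of arcs in $\Xi$. An endpoint that is not a cluster point of $(z_\ell)$ has positive distance from a tail of that sequence, and so it cannot equal $\ox$ when $\ell$ is large. Under (B), for large $\ell$ the point $\ox$ is close to one of the finitely many cluster points $\hat x$. MSCQ then holds at $\ox$ as well, so $\ox\in S(0)$ by (ii). Since $\hat x$ is isolated in $S(0)$, we get $\ox=\hat x$.\h

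\begin{Remark}{\bf(discussion of the assumptions).} {\rm

{\bf(i)} For nonconvex constraints without a constraint qualification, \eqref{rate} says that $\ox$ is a feasible asymptotic KKT point. Assertion (iii) transfers any stronger guarantee of the starting procedure. For example, if the cluster points of $(z_\ell)$ are local minimizers, then so is $\ox$ when the algorithm is begun late enough.

{\bf(ii)} For the Lorentz cone and $\theta=1$, the calmness assumption in (B) is decided by the criterion of \cite[Theorem~6.2]{hms}. The multiplier error bound of \cite[Theorem~4.5]{hms} is not needed. The smoothness requirement is independent of $n$ and $\Theta$ because the exponents in Theorem~\ref{cond} are absolute.

{\bf(iii)} Smoothness alone cannot replace (A) and (B). For scalar ${\cal C}^\infty$ equations with zeros of unrestricted multiplicity, bisection is already nearly optimal asymptotically \cite{st}.}
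\end{Remark}

\section{Applications and an Example}

We now exhibit starting procedures. Throughout this section $f$, $\Phi$, and $\Theta$ are subanalytic. A {\em KKT pair} is a pair $(x^*,\lm^*)$ with $x^*\in\Gamma$, $\lm^*\in N_\Theta(\Phi(x^*))$, and $f(x^*)+\nabla\Phi(x^*)^*\lm^*=0$.

\begin{Corollary}{\bf(monotone systems and convex conic programs).}\label{mon}
Let $f$ be monotone and $d$ convex. Suppose that a KKT pair exists, or that $S(0)$ is nonempty and bounded. Then points satisfying \eqref{start} can be computed. For almost every $a$ and every choice of these points, Algorithm~{\rm\ref{alg}} converges to a solution $\ox$ of \eqref{VS} at the rate \eqref{rate}. Moreover:

{\bf(i)} If a KKT pair exists, then $\|\lm_k-\bar\lm\|\le C\exp(-c\rho^k)$ for some KKT pair $(\ox,\bar\lm)$ and some $C,c>0$.

{\bf(ii)} If the solution is unique, then $\|x_{k+1}-\ox\|\le C\|x_k-\ox\|^\rho$ for all large $k$.
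\end{Corollary}
{\bf Proof.} The mapping $H(\cdot,t)$ is locally Lipschitz and strongly monotone with modulus $t$. It has a unique zero $\xi(t)$, which standard projection methods with line search approximate \cite[Chapter~12]{fp}. For $u\in\Gamma$, monotonicity and convexity give
\begin{equation}\label{mono}
\la H(x,t),x-u\ra\ge\la f(u),x-u\ra+t^{-1}\pi(x)+t\la x-a,x-u\ra.
\end{equation}
We claim that $(x^j)$ is bounded whenever $t^j\downarrow0$ and $\|H(x^j,t^j)\|\le t^j$, where the superscripts are indices.

Suppose first that $(x^*,\lm^*)$ is a KKT pair. Then $\la\lm^*,\Phi(z)-\Phi(x^*)\ra\le\|\lm^*\|d(z)$ for all $z$. Take $z=x^*+s(x-x^*)$, use $d(z)\le s\,d(x)$, and let $s\downarrow0$. This gives $\la f(x^*),x-x^*\ra\ge-\|\lm^*\|d(x)$. If $\|H(x,t)\|\le t$, then \eqref{mono} with $u=x^*$, divided by $t$, becomes
$$
\|x-x^*\|\ge-\|\lm^*\|\,\|\lm(x,t)\|+\tfrac12\|\lm(x,t)\|^2+\la x-a,x-x^*\ra.
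$$
This bounds both $x$ and $\lm(x,t)$.

Suppose next that $S(0)$ is nonempty and bounded, but $\|x^j\|\to\infty$ and $x^j/\|x^j\|\to w$. For each $u\in\Gamma$ and large $j$, inequality \eqref{mono} gives $\la f(u),x^j-u\ra+\pi(x^j)/t^j\le0$. Hence $\la f(u),w\ra\le0$ and $\pi(x^j)=o(\|x^j\|)$. Let $x^*\in S(0)$ and $s>0$. Convexity of $\pi$ along the segments $[x^*,x^j]$ yields $x^*+sw\in\Gamma$. Also $\la f(u),u-x^*-sw\ra\ge0$ for all $u\in\Gamma$. By Minty's lemma $x^*+sw\in S(0)$, which contradicts boundedness.

The claim and Lemma~\ref{lim}(i) show that $(z_\ell)$ is bounded with feasible cluster points. So Theorem~\ref{main} applies. The arc $\xi$ is bounded and definable for small $t$, and strong monotonicity with \eqref{test} gives $\|x_k-\xi(t_k)\|\le t_k^3$.

In case (i), the arc $\lm(\xi(t),t)$ is bounded and definable. By (F3) it equals $\bar\lm+O(t^\nu)$ for some $\bar\lm$ and $\nu>0$. Since $\lm_k=\lm(\xi(t_k),t_k)+O(t_k^2)$, the rate follows. Passing to the limit shows that $(\ox,\bar\lm)$ is a KKT pair.

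In case (ii), the arc $\xi_a$ of every anchor $a$ tends to $\ox$, by the claim and Lemma~\ref{lim}(i). Subtracting the equations for two anchors gives $\|a-b\|\le Ct^{-2}\|\xi_a(t)-\xi_b(t)\|$. So at most one anchor has $\xi_a(t)-\ox=o(t^2)$, and we exclude it. For every other anchor, (F3) shows that $\|\xi(t)-\ox\|$ is asymptotic to a positive multiple of $t^\nu$ with $0<\nu\le2$. Then $\|x_k-\ox\|$ is asymptotic to the same multiple of $t_k^\nu$. The relation $t_{k+1}=\tau^{1-\rho}t_k^\rho$ finishes the proof.\h

Taking $f$ constant and $\Phi$ affine covers linear SOCPs and SDPs with neither a Slater condition nor strict complementarity. Next we drop monotonicity.

\begin{Corollary}{\bf(nonconvex programs and nonmonotone systems).}
In each case below there is a starting procedure for which the conclusions of Theorem~{\rm\ref{main}} hold for almost every $a$.

{\bf(i)} $f=\nabla\varphi$, a point $u\in\Gamma$ is known, and $\varphi+\mu\pi$ has bounded sublevel sets for some $\mu>0$.

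{\bf(ii)} $d$ is convex and $\Gamma$ is nonempty and compact.
\end{Corollary}
{\bf Proof.} In case (i), $H(\cdot,\tau)$ is the gradient of $P_\tau:=\varphi+\pi/\tau+\frac\tau2\|\cdot-a\|^2$. Choose $\ell_0$ with $\tau_{\ell_0}\le1/(2\mu)$, so that $P_\tau\ge\varphi+\mu\pi+\pi/(2\tau)$ for $\tau\le\tau_{\ell_0}$. Gradient descent with the Armijo rule, started at $u$, reaches \eqref{start} in finitely many steps. Its output satisfies $P_{\tau_\ell}(z_\ell)\le\varphi(u)+\frac12\|u-a\|^2$. Hence $(z_\ell)$ is bounded and $\pi(z_\ell)=O(\tau_\ell)$.

In case (ii), take a ball centered at some $u\in\Gamma$ that contains $\Gamma$ in its interior. On its boundary, $\la H(x,t),x-u\ra\ge\pi(x)/t-C>0$ for small $t$. By Brouwer's theorem $H(\cdot,t)$ has a zero in the ball. A search over finer and finer grids in the ball therefore achieves \eqref{start}. The cluster points are feasible by Lemma~\ref{lim}(i).\h

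\begin{Example}{\bf(a Lorentz constraint with arbitrarily high degeneracy).} {\rm Let $\Theta$ be the Lorentz cone $\{y\in\R^3\,|\,y_0\ge(y_1^2+y_2^2)^{1/2}\}$. For an integer $N\ge1$, minimize $x\in\R$ subject to $\Phi(x):=(1,1,x^N)\in\Theta$. Then $\Gamma=\{0\}$, and
$$
d(x)=\frac{\sqrt{1+x^{2N}}-1}{\sqrt2}
$$
is convex. The best H\"older error bound for the constraint has exponent $1/(2N)$, so MSCQ fails. No multiplier exists, because $\nabla\Phi(0)^*$ annihilates $N_\Theta(\Phi(0))=\R_+(-1,1,0)$. Equation \eqref{H} reads
$$
1+\frac N{4t}\,x^{4N-1}\big(1+O(x^{2N})\big)+t(x-a)=0.
$$
Substitute $t=s^{4N-1}$ and $x=sz$. The implicit function theorem shows that $z$ is analytic in $s$, with $z(0)=-(4/N)^{1/(4N-1)}$. Thus we can take $q_*=4N-1$. Newton's method for the limiting equation $\pi'(x)=0$ converges only linearly, with ratio $1-1/(4N-1)$. By Corollary~\ref{mon}(ii), Algorithm~\ref{alg} converges Q-superlinearly for every $N$ and almost every anchor.}
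\end{Example}

\section{Concluding Remarks}

For subanalytic data, degeneracy does not prevent superlinear convergence. In our method it affects only the constants and the order $1+1/(64q)$. This applies in particular to the failure of the multiplier error bound that separates the Lorentz cone from polyhedra in \cite{hms}.

The results are asymptotic and are stated in exact real arithmetic. We do not estimate $q_*$, the threshold $\tau_1$, or the cost of the starting phase. The order can be close to one, and we make no claim about practical performance. Theorem~\ref{cond}(ii) and (iii) hold with the same proof in every o-minimal expansion of the real field, but the extrapolation uses Puiseux expansions. Whether a comparable method exists for the exponential cone, which is not subanalytic, is left open.

\end{document}
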